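# A Perturbation Approach to the Excess Risk Bounds for Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the excess risk bound for label ranking by least squares regression and pre-image decoding. We move the regressor in one direction and expand a square. This single argument covers the Kemeny, Hamming and Lehmer embeddings, and uses no conditional expectation and no description of either risk minimizer. The main theorem of Korba, Garcia and d'Alché-Buc (2018) is false with its printed constants, so what we prove is its corrected form. We give counterexamples, determine the optimal constant for each embedding, and show that the approximation term in their Lehmer bound is always zero.

## 1. Introduction

In label ranking, one learns to predict an ordering of $K$ labels from an input $x$. Korba et al. (2018) do so by embedding permutations in a Euclidean space, regressing the embedded ranking on $x$, and returning the permutation nearest to the prediction. Their main result, Theorem 1, bounds the excess ranking risk by a constant times the square root of the excess regression risk, with an extra term for the Lehmer embedding.

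The usual proofs of such bounds first identify the best regressor and the best ranking rule. Neither needs to be identified. If some ranking rule beats the decoded regressor, the difference of their embeddings is a descent direction for the regression risk. The amount of descent gives the bound.

The printed statement cannot be proved as it stands, because its constants are too small for the loss it specifies. Our contributions are the following: (1) we prove the corrected theorem, for all embeddings at once, in two displayed lines; (2) we show that the same computation gives the printed Kemeny constant when the loss is Kendall's $\tau$ distance, and the printed Lehmer bound when $K\ge 8$ and the regression error is small; (3) we compute the three optimal constants, so that every true inequality of the printed form follows from our results.

Section 2 fixes notations and reviews earlier proofs. Sections 3 and 4 recall the learning problem and the embeddings, and section 5 states the results. All proofs are in the Supplementary, the main one being the first paragraph of section 7.1.

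## 2. Preliminaries

### 2.1 Mathematical background and notations

Let $K\ge2$ and let $\mathfrak S_K$ be the set of permutations of $\{1,\dots,K\}$, where $\sigma(i)$ is the rank of label $i$. We write $[\![p,q]\!]=\{p,\dots,q\}$, and $\mathbb I\{\cdot\}$ for an indicator. Throughout, $\mathcal F$ is a Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and all functions are measurable. References to Korba et al. (2018) are to the arXiv version of July 2018.

### 2.2 Related work

The closest earlier result is the comparison inequality of Ciliberto et al. (2016, Theorem 2), on which Korba et al. (2018) rely. It is developed further in Nowak-Vila et al. (2018) and Ciliberto et al. (2020); see also Cabannes et al. (2021) for a compact formulation. The shortest proofs we know follow this route:

1. write the loss in bilinear form and condition on the input;
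2. identify the best regressor as a conditional mean, and the excess regression risk as the squared $L^2$ distance to it;
3. express the ranking risk through that mean, and compare the two decisions at each input;
4. conclude with the Cauchy–Schwarz and Jensen inequalities.

Osokin et al. (2017) and Nowak-Vila et al. (2019) refine the comparison through calibration functions. The general inequality (6) below can also be reached by these methods. What we contribute there is the proof.

The Lehmer embedding has been treated separately because its norm is not constant. Ciliberto et al. (2016), discussing kernel dependency estimation, state that nearest-point decoding is inconsistent in that situation. For our finite output space, Theorem 1 shows that it is consistent. Korba et al. (2018) give a second argument for this embedding, which uses an operator norm of the rounding map. That step fails, since rounding is discontinuous.

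Our basic device is borrowed. A direction correlated with the residual can be used to decrease a squared error: this is the step of least squares boosting (Friedman (2001)), multicalibration (Hébert-Johnson et al. (2018)) and decision calibration (Zhao et al. (2021)). Gopalan et al. (2023) control the regret of a plug-in decision by such correlations. We apply the step once, in a direction supplied by the decoder. No result of these papers is used in our proofs.

## 3. Structured prediction for label ranking

### 3.1 Learning problem

Let $(x,\sigma)$ have law $P$ on $\mathcal X\times\mathfrak S_K$, and let $\phi:\mathfrak S_K\to\mathcal F$ be injective. The loss is

$$\Delta(\sigma,\sigma')=\|\phi(\sigma)-\phi(\sigma')\|^2. \tag{1}$$

A ranking rule $s:\mathcal X\to\mathfrak S_K$ and a regressor $g:\mathcal X\to\mathcal F$ have risks

$$\mathcal E(s)=\mathbb E\|\phi(s(x))-\phi(\sigma)\|^2,\qquad \mathcal R(g)=\mathbb E\|g(x)-\phi(\sigma)\|^2. \tag{2}$$

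We denote by $s^*$ and $g^*$ minimizers of $\mathcal E$ and $\mathcal R$ over all functions. The method has two steps.

- Step 1: from a sample $(x_i,\sigma_i)_{i\le N}$, compute a minimizer $\widehat g$ of $\frac1N\sum_i\|g(x_i)-\phi(\sigma_i)\|^2+\Omega(g)$ over a class $\mathcal H$, where $\Omega$ is a penalty.
- Step 2: predict with $d\circ\widehat g$, where

$$d(h)\in\operatorname*{argmin}_{\sigma\in\mathfrak S_K}\|\phi(\sigma)-h\|^2. \tag{3}$$

Ties in (3) may be broken in any way. For a regressor $g$ with $\mathcal R(g)<\infty$, we abbreviate the two excess risks as

$$\delta=\mathcal E(d\circ g)-\mathcal E(s^*)\ge0,\qquad \varepsilon=\mathcal R(g)-\mathcal R(g^*)\ge 0 .$$

### 3.2 Losses for ranking

Kendall's $\tau$ distance $\Delta_\tau(\sigma,\sigma')$ is the number of pairs of labels that $\sigma$ and $\sigma'$ order differently. The Hamming distance $\Delta_H(\sigma,\sigma')$ is the number of labels to which they give different ranks. Each is proportional to a loss of the form (1), and the factors matter for the constants.

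## 4. Output embeddings for rankings

The main argument sees an embedding only through its diameter

$$D_\phi=\max_{\sigma,\sigma'}\|\phi(\sigma)-\phi(\sigma')\|.$$

For comparison with the printed bounds, we also set $c_\phi=\max_\sigma\|\phi(\sigma)\|$.

### 4.1 The Kemeny embedding

Let $\phi_\tau(\sigma)=(\operatorname{sign}(\sigma(j)-\sigma(i)))_{i<j}$. All these vectors have norm $c_{\phi_\tau}=\sqrt{K(K-1)/2}$, and $\Delta=4\Delta_\tau$. A ranking and its reverse have opposite embeddings, so $D_{\phi_\tau}=2c_{\phi_\tau}$.

### 4.2 The Hamming embedding

Let $\phi_H(\sigma)=(\mathbb I\{\sigma(i)=j\})_{i,j}$. All these matrices have Frobenius norm $c_{\phi_H}=\sqrt K$. Changing the rank of a label changes two entries, so $\Delta=2\Delta_H$. The identity and a cyclic shift disagree on every label, so $D_{\phi_H}=\sqrt2\,c_{\phi_H}$.

### 4.3 Lehmer code

Let $\phi_L(\sigma)_n=\#\{i\le n:\sigma(i)>\sigma(n+1)\}$, with coordinates indexed by $n\in[\![0,K-1]\!]$. Coordinate $n$ records where label $n+1$ is inserted among the first $n$ labels. Thus $\phi_L$ is a bijection onto $\prod_{n=0}^{K-1}[\![0,n]\!]$, and

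$$D_{\phi_L}^2=\sum_{n=1}^{K-1}n^2=\frac{K(K-1)(2K-1)}6 .$$

As the image is a product set, the decoder (3) rounds each $h_n$ to a nearest element of $[\![0,n]\!]$.

## 5. Theoretical analysis

### 5.1 Theoretical guarantees

For the loss (1) and $g=\widehat g$, Theorem 1 of Korba et al. (2018) asserts that

$$\delta\le c_\phi\sqrt\varepsilon\qquad\text{for }\phi_\tau\text{ and }\phi_H, \tag{4}$$

$$\delta\le\sqrt{K(K-1)/2}\,\sqrt\varepsilon+\mathcal E(d\circ g^*)-\mathcal E(s^*)\qquad\text{for }\phi_L. \tag{5}$$

Both are refuted in section 5.2. Here is the corrected statement.

**Theorem 1** *For every embedding $\phi$, every law $P$ and every regressor $g$ with $\mathcal R(g)<\infty$,*

$$\mathcal E(d\circ g)-\mathcal E(s^*)\le 2D_\phi\sqrt{\mathcal R(g)-\mathcal R(g^*)}. \tag{6}$$

*In particular $\mathcal E(d\circ g^*)=\mathcal E(s^*)$. Moreover:*

*(i) For the Kemeny and Hamming embeddings, the constant in (6) is $4c_{\phi_\tau}$ and $2\sqrt2\,c_{\phi_H}$ respectively.*

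*(ii) For the Lehmer embedding, it is $\sqrt{2K(K-1)(2K-1)/3}$. It can be replaced by $2\sqrt{K-1}$ whenever $\varepsilon\le\frac49(K-1)$.*

The proof, in section 7.1, compares $g^*$ with the regressor $g-t(\phi\circ d\circ g-\phi\circ s^*)$. Of the route described in section 2.2, it keeps only the comparison of the two decisions. The first two steps disappear, and the last becomes the choice of the number $t$. Fisher consistency is the special case $g=g^*$.

Theorem 1 has three consequences for the printed statement. First, since $\Delta=4\Delta_\tau$, the Kemeny case of (4) holds with its printed constant if the ranking risk is measured by $\Delta_\tau$. Second, the approximation term in (5) vanishes, so any consistent regressor yields a consistent Lehmer predictor for the loss (1). Third, $2\sqrt{K-1}\le\sqrt{K(K-1)/2}$ exactly when $K\ge8$, so (5) holds as printed for $K\ge8$ and $\varepsilon\le\frac49(K-1)$.

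### 5.2 Optimality of the constants

A small example refutes (4) and (5). Choose $\sigma_0,\sigma_1$ with embeddings at distance $D=D_\phi$. Let $\mathcal X$ be a single point, and give $\sigma_0$ and $\sigma_1$ probabilities $0.9$ and $0.1$. Run Step 1 over all regressors, with one observation and no penalty. With probability $0.1$ it returns $\widehat g=\phi(\sigma_1)$, and then

$$\delta\ge0.9D^2-0.1D^2,\qquad \sqrt\varepsilon=0.9D,\qquad\text{so}\qquad \delta\ge\tfrac89D\sqrt\varepsilon .$$

The ratio of $D$ to the printed constant is $2$ for $\phi_\tau$, $\sqrt2$ for $\phi_H$, and $\sqrt{(2K-1)/3}$ for $\phi_L$. Hence (4) fails for all $K\ge2$, and (5), whose approximation term is zero, fails for all $K\ge3$. The next result gives the exact constants. It is not needed for Theorem 1.

**Proposition 2** *For every $K\ge2$, the least $C$ such that $\delta\le C\sqrt\varepsilon$ for all $P$ and $g$ is given in the last column of Table 1. It is unchanged if $g$ must be an output of Step 1 for some $\mathcal H$ and $\Omega$. Furthermore, the constants in Theorem 1(i) and the constant $2\sqrt{K-1}$ in Theorem 1(ii) cannot be lowered by assuming that $\varepsilon$ is small.*

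| Embedding | Printed constant | Optimal constant for the loss (1) |
|---|---|---|
| $\phi_\tau$ | $\sqrt{K(K-1)/2}$ | $4\sqrt{K(K-1)/2}$ |
| $\phi_H$ | $\sqrt K$ | $2\sqrt{2K}$ |
| $\phi_L$ | $\sqrt{K(K-1)/2}$ | $C_L=K\sqrt{\dfrac{(K-1)(2K-1)}{3(2K-3)}}$ |

Table 1: Printed and optimal constants.

Thus (6) is optimal for the Kemeny and Hamming embeddings. Measuring the risk by $\Delta_H$ does not rescue the printed Hamming constant, since the optimal one is then $\sqrt{2K}$. For the Lehmer embedding, $D_{\phi_L}<C_L\le2D_{\phi_L}$, so (6) is within a factor two of optimal. The true order is $K^{3/2}$, whereas the printed order is $K$. For $K\le7$, (5) fails even at arbitrarily small $\varepsilon$.

## 6. Conclusion

The excess risk bound for least squares label ranking follows from the optimality of the decoder and one descent step on the regression risk. Whether the embedding has constant norm plays no role. The three embeddings therefore enjoy the same kind of guarantee, each for its own loss, with the optimal constants of Table 1.

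# 7. Supplementary material

## 7.1 Proof of Theorem 1

*Proof of (6).* Write $y=\phi(\sigma)$, $a=\phi(d(g(x)))$, $b=\phi(s^*(x))$, and $g$ for $g(x)$. By (3), the quantity $\Gamma=\|b-g\|^2-\|a-g\|^2$ is nonnegative. Expanding the squares gives

$$2\langle a-b,\,g-y\rangle=\|a-y\|^2-\|b-y\|^2+\Gamma, \tag{7}$$

whose expectation is $\delta+\mathbb E\Gamma$. The function $g-t(a-b)$ depends only on $x$, so it is a regressor. Hence, for $t\ge0$,

$$\mathcal R(g^*)\le\mathcal R\big(g-t(a-b)\big)=\mathcal R(g)-t(\delta+\mathbb E\Gamma)+t^2\,\mathbb E\|a-b\|^2. \tag{8}$$

Therefore $\varepsilon\ge t\delta-t^2D_\phi^2$, and $t=\delta/(2D_\phi^2)$ gives $\varepsilon\ge\delta^2/(4D_\phi^2)$. ∎

Taking $g=g^*$ gives $\mathcal E(d\circ g^*)=\mathcal E(s^*)$. The diameters of section 4 give (i) and the first constant in (ii).

*Proof of the refinement in (ii).* We keep the term $\Gamma$ in (8). Let $k_n=|a_n-b_n|$, an integer, with $k_0=0$. Then

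$$(b_n-g_n)^2-(a_n-g_n)^2\ge k_n(k_n-1). \tag{9}$$

Indeed, if $b_n>a_n$, then $a_n+1\in[\![0,n]\!]$, so rounding forces $g_n\le a_n+\frac12$. The left side is then $k_n(k_n+2a_n-2g_n)\ge k_n(k_n-1)$. The case $b_n<a_n$ is symmetric, and the case $b_n=a_n$ is trivial.

For $0\le t\le\frac23$ and any integer $k\ge0$,

$$t^2k^2-tk(k-1)=t^2+t(k-1)\big(t(k+1)-k\big)\le t^2,$$

as one sees separately for $k=0$, $k=1$ and $k\ge2$. Summing over $n\ge1$ gives $t^2\|a-b\|^2-t\Gamma\le(K-1)t^2$, so (8) yields $t\delta\le\varepsilon+(K-1)t^2$. If $0<\varepsilon\le\frac49(K-1)$, take $t=\sqrt{\varepsilon/(K-1)}$. The case $\varepsilon=0$ is covered by (6). ∎

## 7.2 Proof of Proposition 2

To compute exact constants we do use the conditional mean $m(x)=\mathbb E[\phi(\sigma)\mid x]$. Expanding the square gives $\mathcal R(g)=\mathcal R(m)+\mathbb E\|g-m\|^2$ for every $g$. Since $\mathcal E(s)=\mathcal R(\phi\circ s)$,

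$$\varepsilon=\mathbb E\|g-m\|^2,\qquad\delta=\mathbb E\big[\|a-m\|^2-\|b-m\|^2\big]. \tag{10}$$

*Lower bounds.* Choose $\sigma_0,\sigma_1$ as follows, and set $h_\theta=(1-\theta)\phi(\sigma_0)+\theta\phi(\sigma_1)$ for $\frac12<\theta\le1$.

- For $\phi_\tau$, take a ranking and its reverse. Then $h_\theta$ is a positive multiple of $\phi(\sigma_1)$.
- For $\phi_H$, take two rankings that disagree on every label. Then row $i$ of $h_\theta$ has its unique largest entry in column $\sigma_1(i)$.
- For $\phi_L$, take the codes $(0,\dots,0)$ and $(0,1,\dots,1)$. Then $h_\theta$ rounds to $\phi(\sigma_1)$.

In the first two cases the norm is constant, so $d(h)$ maximizes $\langle\phi(\cdot),h\rangle$. Hence $d(h_\theta)=\sigma_1$ in all three cases.

Let $\ell=\|\phi(\sigma_0)-\phi(\sigma_1)\|$ and $0<\eta\le\frac12$. Independently of $x$, let $\sigma=\sigma_0$ with probability $\frac12+\eta$, and $\sigma=\sigma_1$ otherwise. For $g\equiv h_\theta$,

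$$\delta\ge2\eta\ell^2,\qquad\sqrt\varepsilon=(\eta+\theta-\tfrac12)\,\ell .$$

Letting $\theta\downarrow\frac12$ shows that $C\ge2\ell$. Since $\eta$ is arbitrary, this persists at arbitrarily small $\varepsilon$. Here $\ell=D_\phi$ for $\phi_\tau$ and $\phi_H$, and $\ell=\sqrt{K-1}$ for $\phi_L$, matching Theorem 1.

For the global Lehmer constant, put

$$A=\sum_{n=1}^{K-1}n^2,\qquad B=\sum_{n=1}^{K-1}\big(n-\tfrac12\big)^2=\frac{(K-1)(2K-1)(2K-3)}{12},$$

so that $C_L=A/\sqrt B$. Let $\sigma$ always be the identity $\sigma_0$, whose code is $0$, and let $g\equiv(0,1-\gamma,\dots,K-1-\gamma)$ with $0<\gamma<\frac12$. Then $\delta=A$, and $\varepsilon\to B$ as $\gamma\uparrow\frac12$. Thus $C\ge C_L$.

Taking $\eta=\frac12$, all three lower bounds of Table 1 come from a deterministic label $\sigma_0$ and a constant regressor $g\equiv h$. Step 1 returns this regressor on every sample if $\mathcal H$ consists of the constants and $\Omega(g)=\|g-2h+\phi(\sigma_0)\|^2$.

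*Upper bound for the Lehmer embedding.* Fix $x$. For $1\le n\le K-1$, let

$$r_n=|g_n-m_n|,\qquad e_n=\max\{0,\,(a_n-m_n)^2-(b_n-m_n)^2\}\in[0,n^2].$$

Identity (7) in one coordinate, with $m_n$ in place of $y$, together with (9), gives

$$(a_n-m_n)^2-(b_n-m_n)^2\le k_n(2r_n+1-k_n).$$

The right side is at most $(r_n+\frac12)^2$. It is at most $2r_n$ when $r_n\le\frac12$, because $k_n$ is an integer. Inverting these bounds gives $r_n^2\ge f(e_n)$, where

$$f(e)=\begin{cases}e^2/4,&0\le e\le1,\\(\sqrt e-\frac12)^2,&e\ge1.\end{cases}$$

The function $f$ is convex and continuously differentiable. It suffices to prove

$$\Big(\sum_ne_n\Big)^2\le\frac{A^2}{B}\sum_nf(e_n), \tag{11}$$

since (10) then gives $\delta\le C_L\,\mathbb E\|g-m\|\le C_L\sqrt\varepsilon$.

We use a standard water-filling argument. For $0<w\le K-1$, set

$$u_n=\min(n,w),\qquad S(w)=\sum_nu_n^2,\qquad Q(w)=\sum_nf(u_n^2).$$

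We may assume $\sum_ne_n>0$ and choose $w$ with $S(w)=\sum_ne_n$. By convexity,

$$f(e_n)-f(u_n^2)\ge f'(u_n^2)(e_n-u_n^2)\ge f'(w^2)(e_n-u_n^2).$$

The second inequality holds because either $u_n=w$, or $u_n=n<w$ and $e_n\le u_n^2$. Summing gives $\sum_nf(e_n)\ge Q(w)$. As $S^2/Q=A^2/B$ at $w=K-1$, it remains to show that the continuous function $S^2/Q$ is nondecreasing.

On $(0,1]$ it is constant. At a non-integer $w\in(1,K-1)$, we have $S'>0$ and $Q'=(1-\frac1{2w})S'$. The derivative of $S^2/Q$ therefore has the sign of

$$2Q-\Big(1-\frac1{2w}\Big)S=\sum_np(u_n),\qquad p(u)=u^2-2u+\frac12+\frac{u^2}{2w}.$$

The first and last terms add up to $p(1)+p(w)=(w-1)(w-\frac12-\frac1{2w})\ge0$. Every other $u_n$ is either $w$, where $p(w)=(w-1)(w-\frac12)\ge0$, or an integer at least $2$, where $p>0$. This proves (11). ∎
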